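\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Arc}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tight non-asymptotic bounds on the diffusion time of asynchronous gossip protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of messages after which an asynchronous gossip protocol has reached all $N$ nodes of a network with probability $1-\delta$. We determine this number up to a universal constant for every graph and every $\delta\le 1/N$. It is the best value, for the worst target, of $L+\sigma\log(N/\delta)$, where $L$ is the latency and $1/\sigma$ the throughput of a random routing plan subject only to first moment constraints. The upper bound holds for every $\delta$. In comparison, the known bounds based on the Cheeger constant or on the diameter can be too large by a power of $N$.
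\end{abstract}

\section{Introduction}

Sum-weight gossip protocols compute averages over a network with one-way messages, so that no node ever waits for another~\cite{kempe,benezit}. The estimate held by a node accounts for a given observation only once a chain of messages has brought that observation to it. Any stopping rule must leave enough time for this to happen everywhere.

We consider protocols that send one message per step, along a random link. The diffusion time $T_N$ is the number of messages sent until the information of a given origin has reached all $N$ nodes, and $t_\delta$ is the least integer $t$ with $\Pr[T_N>t]\le\delta$. Picard, Fellus and Garnier~\cite{picard} bound $t_\delta$ in terms of the Cheeger constant of the graph. Sharper estimates of the same kind are known~\cite{mosk,alistarh}. They are tight on some graphs and far from the truth on others.

In this paper we give a bound that is tight on every graph. We define a deterministic function $\Theta$ by a routing problem, and we prove that for $\delta\le1/N$
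\begin{align*}
\frac{1}{288}\,\Theta\Big(\log\frac N\delta\Big)\le t_\delta\le 280\,\Theta\Big(\log\frac N\delta\Big).
\end{align*}
This includes $t_{1/N}$, known as the guaranteed spread time~\cite{acan}. The upper bound is valid for all $\delta$. To apply it, one proposes random paths to each node and checks that no set of links is used too often. No independence or variance estimate is needed.

The main difficulty is that $T_N$ is governed by rare events. On a path, $t_{1/N}$ has the order of the typical time to reach the farthest node, whereas on a star it is $\log N$ times larger. We therefore have to determine the whole upper tail of each hitting time, and this is the role of the throughput.

Section~\ref{sec:related} fixes the model and reviews earlier work. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the converse. Section~\ref{sec:single} derives explicit bounds, Section~\ref{sec:cheeger} compares with the Cheeger bound, and Section~\ref{sec:examples} works out examples.

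\section{Related work}
\label{sec:related}

\subsection{Gossip and first passage percolation}

Let $\GG$ be a connected graph with $N\ge3$ nodes. An \emph{arc} is a link together with a direction. We write $\Arc$ for the set of arcs and $M=|\Arc|$. At each step, independently, a message is sent along the arc $e$ with probability $w_e>0$, where $\sum_ew_e=1$. Initially only the origin $o$ is reached, and a node becomes reached when it gets a message from a reached node. We denote by $T(v)$ the step at which $v$ is reached, so that $T_N=\max_vT(v)$.

The law $w$ is arbitrary, except that for lower bounds we assume that $o$ is the sender with probability at most $1/2$. This covers both rules in~\cite{picard}: a uniform arc, $w_e=1/M$, and a uniform sender calling a uniform neighbor, $w_{(u,u')}=1/(N\deg u)$.

We use two standard facts (see, \emph{e.g.},~\cite{acan,angel}). First, restarting from $o$ can only slow the diffusion. Thus, for $T=T(v)$ or $T=T_N$ and integers $j,t\ge0$,
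\begin{align}
\label{eq:restart}
\Pr[T>jt]\le\Pr[T>t]^j .
\end{align}
Second, send the messages at the points of an independent Poisson process of rate $1$, and let $F(v)$ be the instant at which $v$ is reached. Then $\EE[F(v)\mid T(v)]=T(v)$ and, by lack of memory,
\begin{align}
\label{eq:fpp}
F(v)\overset{d}{=}\min_{\gamma}\sum_{e\in\gamma}\xi_e .
\end{align}
Here $\gamma$ ranges over the simple directed paths from $o$ to $v$, and the $\xi_e$ are independent exponential variables of rates $w_e$.

\subsection{Bounds from graph parameters}

Let $\Phi=\min_{0<|S|\le N/2}|\partial S|/|S|$ be the Cheeger constant, where $\partial S$ is the set of arcs leaving $S$. For uniform arcs, the main theorem of~\cite{picard} reads
\begin{align}
\label{eq:pfg}
t_\delta\le\frac{2M}{\Phi}\log\Big(\frac N2+1\Big)+\frac{\pi M}{\Phi\sqrt{3\delta}} .
\end{align}
Conductance bounds with a logarithmic dependence on $\delta$ go back to Mosk-Aoyama and Shah~\cite{mosk}. For two-way exchanges on uniform links, which only change the rates in~\eqref{eq:fpp} by a factor $2$, Alistarh, Rybicki and Voitovych~\cite[Section~3]{alistarh} prove the bound
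\begin{align}
\label{eq:arv}
O\Big(M\min\Big\{\frac{\log N}{\Phi},\ D+\log N\Big\}\Big)
\end{align}
in expectation and with high probability, where $D$ is the diameter. For push-pull, Giakkoupis found the optimal bounds in terms of conductance~\cite{giak11} and vertex expansion~\cite{giak14}, and these carry over to asynchronous push-pull~\cite{gnw}. Optimality there refers to the worst graph with a given value of the parameter. In the other direction, the mean of~\eqref{eq:fpp} is at least an effective resistance when the rates are symmetric~\cite{lpp}.

\subsection{Spread measures}

A random set $\Gamma$ is $p$-\emph{spread}~\cite{talagrand} if $\Pr[A\subseteq\Gamma]\le p^{|A|}$ for every $A$. Building on~\cite{alwz}, Frankston, Kahn, Narayanan and Park~\cite[Theorem~1.7]{fknp} showed that if a family of sets of size at most $\ell$ supports a $p$-spread law, then its lightest member under independent uniform weights on $[0,1]$ weighs $O(\ell p)$, in expectation and with probability tending to $1$ as $\ell\to\infty$. This is the closest precedent of our upper bound, and we borrow from its proof the idea of revealing weights in increasing order while the uncovered part of a set shrinks. Related covering theorems allow weights~\cite{parkpham,pham}, or reach failure probability $\delta$ with a factor $\log(\ell/\delta)$ in the density~\cite{bell}.

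Our resampling step is that of Mossel, Niles-Weed, Sun and Zadik~\cite{mnsz}. Information theoretic proofs of such steps started with Rao~\cite{rao}, and conditioning on a rare event at a price in entropy is Marton's method~\cite{marton}. The converse uses a thinning argument from percolation~\cite{accfr}. What we add is a spread condition on many routes released over time, and a way of merging these routes so that they share the entropy price. This yields the correct dependence on $\delta$ on every graph.

\section{Generic upper bound on the hitting time}
\label{sec:upper}

Fix a target $v\ne o$. A \emph{route} consists of a simple directed path $\gamma$ from $o$ to $v$, a release date $r\ge0$, and a date $s_e\ge r$ for each $e\in\gamma$. The dates need not increase along $\gamma$. The pairs $(e,s_e)$ are the \emph{hops} of the route. The \emph{delay} of a hop is $s_e-r$, and the \emph{cost} of the route is the sum of its delays.

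A \emph{plan} with horizon $h>0$ is a random finite list of routes, not almost surely empty, with all dates in $[0,h)$, that satisfies the following condition. For all $j\ge1$, all arcs $e_1,\dots,e_j$ (possibly repeated) and all intervals $I_1,\dots,I_j$,
\begin{align}
\label{eq:plan}
\EE\sum_{p_1,\dots,p_j}^{\ne}\ \prod_{i=1}^j\mathbf 1\{p_i\in\{e_i\}\times I_i\}\le\prod_{i=1}^jw_{e_i}|I_i| .
\end{align}
The sum is over ordered tuples of distinct hops of the list, and hops of different routes always count as distinct. In words, no pattern of hops is more frequent on average than it is among the messages of the continuous time protocol. These constraints are linear in the law of the plan.

Let $k$ be the expected number of routes. By~\eqref{eq:plan} the expected number of hops is at most $h$, so $0<k\le h$. The \emph{latency} and the \emph{period} of the plan are
\begin{align*}
L=\frac{\EE[\text{total cost of the routes}]}{k},\qquad\sigma=\frac hk ,
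\end{align*}
and $1/\sigma$ is its throughput. For $m>0$ we set
\begin{align*}
\Theta_v(m)=\inf_{\text{plans for }v}(L+m\sigma),\qquad\Theta(m)=\max_{v\ne o}\Theta_v(m).
\end{align*}
The function $\Theta$ is nondecreasing, and $\Theta(cm)\le c\,\Theta(m)$ for $c\ge1$.

The hops of a plan are fictitious. Our aim is to trade them for real messages, even when the protocol is conditioned to be slow. The first proposition describes one such trade.

Let $P$ be the law on $\NN^{\Arc}$ of independent Poisson variables with means $q_e>0$. Let $C$ be a discrete random variable, each value $c$ of which specifies $b_e(c)$ labeled \emph{requests} on each arc $e$. Let $R$ be a random set of \emph{old tokens}, exactly $b_e(C)$ of which lie on $e$, with random weights $\psi(p)\in(0,1]$. We assume that for all $j$ and $e_1,\dots,e_j$
\begin{align}
\label{eq:tokens}
\EE\sum_{p_1,\dots,p_j\in R}^{\ne}\ \prod_{i=1}^j\psi(p_i)\mathbf 1\{p_i\text{ on }e_i\}\le\prod_{i=1}^j\frac{q_{e_i}}{16}.
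\end{align}
Let $W\in\NN^{\Arc}$ be independent of $(C,R,\psi)$, with an arbitrary law $Q$. Put $W_e$ \emph{new tokens} on each arc $e$, so that $Z=W+b(C)$ counts all tokens. Using fresh randomness, draw $C'$ from the conditional law of $C$ given $Z$. Then assign the requests of $C'$ to distinct tokens on their respective arcs, uniformly at random. This is possible because $b(C')\le Z$. Let $R'\subseteq R$ be the set of old tokens that get a request.

\begin{proposition}
\label{prop:trade}
The variable $C'$ has the law of $C$, and
\begin{align*}
\EE|R'|\log16\le{}&\EE|R|\log2+\EE\sum_{p\in R}\log\frac1{\psi(p)}\\
&+2\KL(Q\|P),
\end{align*}
where $\KL$ is the relative entropy.
\end{proposition}
\begin{IEEEproof}
We may assume that the right side is finite. The pairs $(C',Z)$ and $(C,Z)$ have the same law. This gives the first claim and shows that $W'=Z-b(C')$ has law $Q$.

Let $\mu$ be the law of $C$, let $f=Q/P$ and $g(z)=\Pr[Z=z]/P(z)$, and write $q^b=\prod_eq_e^{b_e}$ and $|b|=\sum_eb_e$. For $b=b(c)\le Z$, the number of assignments of the requests of $c$ is
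\begin{align*}
\prod_e\frac{Z_e!}{(Z_e-b_e)!}=\frac{q^bP(Z-b)}{P(Z)} .
\end{align*}
By Bayes' rule, given $(C,R,\psi,W)$, each pair formed by a value $c$ and an assignment $\iota$ is therefore selected with probability
\begin{align}
\label{eq:bayes}
\frac{\mu(c)\,f(Z-b(c))}{g(Z)\,q^{b(c)}} .
\end{align}
Set $\omega=1$ on new tokens and $\omega=16\psi$ on old tokens, and let
\begin{align*}
Y=\frac{g(Z)}{f(W)f(W')}\prod_{p\text{ assigned}}\frac{\omega(p)}2 .
\end{align*}
Almost surely $0<Y<\infty$. In $\EE Y$, the factor $g(Z)/f(W')$ cancels against~\eqref{eq:bayes}, and $1/f(W)$ turns the law of $W$ into $P$. Dropping the restrictions to $\{f>0\}$, we get
\begin{align*}
\EE Y\le\sum_c\frac{\mu(c)}{2^{|b(c)|}q^{b(c)}}\ \EE_{W\sim P}\sum_\iota\prod_{p\in\operatorname{im}\iota}\omega(p),
\end{align*}
where $W$ is still independent of $(R,\psi)$.

Fix $c$, and split the inner sum according to which requests go to old tokens. There are $2^{|b(c)|}$ choices. Each contributes at most $q^{b(c)}$ in expectation, by~\eqref{eq:tokens} for the old tokens and by the factorial moments of the Poisson law for the new ones. Hence $\EE Y\le1$. Finally, since $\psi\le1$,
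\begin{align*}
Y-1\ge\log Y\ge{}&|R'|\log16-|b(C')|\log2\\
&-\sum_{p\in R}\log\frac1{\psi(p)}+\log\frac{g(Z)}{f(W)f(W')} .
\end{align*}
We take expectations, using $\EE|b(C')|=\EE|R|$ and $\EE\log f(W)=\EE\log f(W')=\KL(Q\|P)$. The term $\EE\log g(Z)$ is a relative entropy, so it is nonnegative.
\end{IEEEproof}

We now repeat the trade on longer and longer slices of time. In a slice of length of order $\theta$, routes released in a common window of length $\theta$ are handled together. The entropy term is then paid $h/\theta$ times, and each request left unserved costs a time of order $\theta$. The product does not depend on $\theta$, so no factor is lost over the scales.

\begin{proposition}
\label{prop:tail}
For every plan for $v$ and every $m>0$,
\begin{align*}
\Pr[F(v)>280L+140\,\sigma m]\le e^{-m}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Take independent Poisson processes of rates $w_e$ on $(0,\infty)$, let $\xi_e$ be their first points, and let $F$ be the right side of~\eqref{eq:fpp}. Fix $z>0$ and write $\Pr[F>z]=e^{-m_0}$, which is positive. It suffices to show that
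\begin{align}
\label{eq:goal}
z\le280L+140\,\sigma m_0 .
\end{align}
From now on the Poisson processes are conditioned on $F>z$, and the plan is drawn independently of them.

\emph{Step 1: slices.} Fix an integer $n_0\ge1$, set $y_0=0$, and for $n\ge1$ let
\begin{align*}
\theta_n=h\min(1,2^{n-n_0}),\qquad y_n=y_{n-1}+48\,\theta_n .
\end{align*}
Let $W_n\in\NN^{\Arc}$ count the points in $(y_{n-1},y_n]$, and let $\FF_n$ be generated by $W_1,\dots,W_n$. Without the conditioning, $W_n$ would have the Poisson law $P_n$ with means $48\,\theta_nw_e$. Let $Q_n$ be its actual law given $\FF_{n-1}$, and let $\kappa_n=\EE\KL(Q_n\|P_n)$. The law of $(W_1,\dots,W_n)$ has density at most $e^{m_0}$ with respect to $P_1\otimes\dots\otimes P_n$. The chain rule for relative entropy thus gives
\begin{align}
\label{eq:chain}
\sum_{n\ge1}\kappa_n\le m_0 .
\end{align}

\emph{Step 2: trades.} The \emph{windows} of round $n$ are the $h/\theta_n$ intervals $[i\theta_n,(i+1)\theta_n)$ that partition $[0,h)$. Round $0$ has the same windows as round $1$. Each window of round $n$ is a union of windows of round $n-1$.

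A \emph{configuration} is a finite list of simple paths from $o$ to $v$, in which each occurrence of an arc is either \emph{served} or \emph{pending}. Its requests are the pending occurrences. After each round, every window holds a configuration and a set of old tokens, with as many tokens as requests on each arc. These tokens are always distinct hops of the original plan, taken from routes released in that window.

In round $0$, a window receives the paths of the routes released in it, with all arcs pending, and their hops as tokens. In round $n\ge1$, each window first merges the configurations and the tokens of its subwindows into $C$ and $R$. It then performs the trade of Proposition~\ref{prop:trade} with $W=W_n$, all laws being conditional on $\FF_{n-1}$. It keeps $C'$ and $R'$, and marks as served the requests assigned to new tokens. All windows use the same $W_n$.

The pair $(C,R)$ is a function of the plan, of $W_1,\dots,W_{n-1}$ and of auxiliary randomness. Given $\FF_{n-1}$, it is therefore independent of $W_n$, and the plan still has its original law.

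\emph{Step 3: few requests remain.} In the window $[\alpha,\alpha+\theta)$, where $\theta=\theta_n$, give a token of date $s\ge\alpha$ the weight
\begin{align*}
\psi(s)=\begin{cases}1,&s\le\alpha+2\theta,\\ \theta^2/(s-\alpha-\theta)^2,&s>\alpha+2\theta.\end{cases}
\end{align*}
The superlevel sets of $\psi$ on $[\alpha,\infty)$ are intervals, and $\int_\alpha^\infty\psi=3\theta$. Integrating~\eqref{eq:plan} over the levels gives~\eqref{eq:tokens} with $q_e=48\,\theta w_e$, conditionally on $\FF_{n-1}$.

A hop of date $s$ and delay $x$ released in this window has $x\ge s-\alpha-\theta$, so $\log(1/\psi(s))\le2\log_+(x/\theta)$. Define
\begin{align*}
\Lambda(\theta)=\EE\sum_{p}\log_+(x_p/\theta),
\end{align*}
where $p$ ranges over the hops of the plan and $x_p$ is the delay of $p$. Let $\nu_n$ be the expected total number of requests after round $n$, so that $\nu_0\le h$. Averaging Proposition~\ref{prop:trade} over $\FF_{n-1}$ and summing over the windows gives
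\begin{align*}
\nu_n\log16\le\nu_{n-1}\log2+2\Lambda(\theta_n)+\frac{2h}{\theta_n}\kappa_n .
\end{align*}
Since $\theta_{n+1}\le2\theta_n$, it follows that
\begin{align}
\label{eq:rec}
\theta_{n+1}\nu_n\le\frac12\theta_n\nu_{n-1}+\frac{\theta_n\Lambda(\theta_n)+h\kappa_n}{\log2}.
\end{align}
The function $\Lambda$ is nonincreasing and vanishes at $h$. Also $\int_0^\infty\Lambda=kL$, because $\int_0^x\log(x/\theta)\,d\theta=x$. Hence
\begin{align*}
\sum_{n\ge1}\theta_n\Lambda(\theta_n)\le2\sum_{1\le n<n_0}\int_{\theta_n/2}^{\theta_n}\Lambda\le2kL .
\end{align*}
Unrolling~\eqref{eq:rec} and using~\eqref{eq:chain}, we obtain
\begin{align}
\label{eq:sum}
\sum_{n\ge1}\theta_n\nu_{n-1}\le2\theta_1h+\frac{2(2kL+hm_0)}{\log2}.
\end{align}

\emph{Step 4: the paths are short.} Let $\xi^{(n)}_e$ be the least $y_i$ with $i\le n$ and $y_i\ge\xi_e$, or $y_n$ if there is none. This length is $\FF_n$-measurable and at least $\min(\xi_e,y_n)$. Let $U_n$ be the total $\xi^{(n)}$-length of the paths held after round $n$. Then $U_0=0$.

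In round $n$, the configurations $C'$ and $C$ of a window have the same law given $\FF_{n-1}$. This has three consequences. First, the expected total number of paths remains $k$. Second, replacing $C$ by $C'$ preserves the expected $\xi^{(n-1)}$-length. Third, by induction, every arc served after round $n$ has $\xi_e\le y_n$. Indeed, the event $\{\xi_e\le y_{n-1}\}$ lies in $\FF_{n-1}$, so the property at rank $n-1$ passes from $C$ to $C'$, and a newly served arc has a point in $(y_{n-1},y_n]$.

An arc already served in $C'$ thus has $\xi_e^{(n)}=\xi_e^{(n-1)}$, while the length of any other arc grows by at most $48\,\theta_n$. Therefore
\begin{align*}
\EE U_n\le\EE U_{n-1}+48\,\theta_n\nu_{n-1}.
\end{align*}
Once $y_n\ge z$, every path from $o$ to $v$ has $\xi^{(n)}$-length at least $\min(F,y_n)\ge z$, so $\EE U_n\ge kz$. With~\eqref{eq:sum}, this yields
\begin{align*}
kz\le96\,\theta_1h+\frac{96}{\log2}(2kL+hm_0).
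\end{align*}
Let $n_0\to\infty$, so that $\theta_1\to0$, and divide by $k$. Since $96/\log2<140$, we get~\eqref{eq:goal}.
\end{IEEEproof}

It remains to convert continuous time into messages.

\begin{theorem}
\label{th:upper}
For every $v\ne o$ and every $m\ge1$,
\begin{align*}
\Pr[T(v)>280\,\Theta_v(m)]\le e^{-m}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Take a plan and let $z=280L+140\,\sigma m$. By Jensen's inequality and Proposition~\ref{prop:tail},
\begin{align*}
\EE(T(v)-z)_+\le\EE(F(v)-z)_+\le140\,\sigma e^{-m}.
\end{align*}
Markov's inequality gives $\Pr[T(v)>z+140\,\sigma]\le e^{-m}$, and $z+140\,\sigma\le280(L+m\sigma)$. We conclude by letting $L+m\sigma$ decrease to $\Theta_v(m)$.
\end{IEEEproof}

\section{Matching lower bound}
\label{sec:lower}

We now build a plan from a tail estimate. Fix $v\ne o$, a real $m\ge1$ and an integer $t$ with $\Pr[T(v)>t]\le e^{-m}$, and let $a=16t$. Let $\eta\subset\Arc\times[0,\infty)$ be a Poisson process with rate $w_e$ on the arc $e$. Call a route \emph{cheap} if its hops are points of $\eta$ and its cost is at most $a$. We first show that cheap routes are hard to block.

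\begin{proposition}
\label{prop:robust}
For each $r\ge0$, with probability at least $1/2$, no set of at most $m$ points of $\eta$ meets every cheap route released at $r$.
\end{proposition}
\begin{IEEEproof}
The origin stays silent for $t$ steps with probability at least $2^{-t}$, so $t\ge m$. A Poisson variable $X$ of mean $8t$ satisfies $\Pr[X\le2t]\le e^{2t}\EE e^{-X}\le e^{-3t}$. Together with~\eqref{eq:restart}, this gives
\begin{align*}
\Pr[F(v)>8t]&\le\Pr[T(v)>2t]+e^{-3t}\\
&\le e^{-2m}+e^{-3m}\le2^{-m-1}.
\end{align*}
Erase each point of $\eta$ independently with probability $1/2$. By~\eqref{eq:fpp}, the least cost of a route released at $r$ and made of remaining points has the law of $2F(v)$. Hence all cheap routes released at $r$ are destroyed with probability at most $2^{-m-1}$. If a blocking set of at most $m$ points exists, then, given $\eta$, they are all destroyed with probability at least $2^{-m}$. Such a set thus exists with probability at most $1/2$.
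\end{IEEEproof}

Because of this, a greedy packing has a high throughput.

\begin{proposition}
\label{prop:lower}
Under the same assumptions, $\Theta_v(m)\le144\,t$.
\end{proposition}
\begin{IEEEproof}
Let $r_i=ia/N$ for $0\le i<N$. Go through these dates in increasing order. At $r_i$, as long as some cheap route released at $r_i$ avoids all the points already used, add one such route to the list, chosen by a fixed rule. All dates are less than $h=2a$, so the list is finite. Its hops are distinct points of $\eta$, and $\eta$ satisfies~\eqref{eq:plan} with equality. The list therefore satisfies~\eqref{eq:plan}.

Let $B_i$ be the set of hops of date at least $r_i$ that belong to listed routes released at or before $r_i$. By construction, $B_i$ meets every cheap route released at $r_i$. Proposition~\ref{prop:robust} gives $\EE|B_i|\ge m/2$.

A hop of delay $x$ lies in at most $1+xN/a$ of the sets $B_i$. A listed route has fewer than $N$ hops and cost at most $a$, so it contributes at most $2N$ to $\sum_i|B_i|$. Hence $2Nk\ge Nm/2$, that is, $k\ge m/4$. The list is thus a plan with $L\le a$ and $m\sigma=2am/k\le8a$, and $9a=144\,t$.
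\end{IEEEproof}

Theorem~\ref{th:upper} and Proposition~\ref{prop:lower} locate, up to a constant factor, the quantile of order $1-e^{-m}$ of every hitting time, for all $m\ge1$. Our main result follows.

\begin{theorem}
\label{th:main}
For every connected graph with $N\ge3$ nodes and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
T_N\le280\,\Theta\Big(\log\frac N\delta\Big).
\end{align*}
Conversely, if $\delta\le1/N$ and the origin is the sender with probability at most $1/2$, then
\begin{align*}
t_\delta\ge\frac1{288}\,\Theta\Big(\log\frac N\delta\Big).
\end{align*}
\end{theorem}
\begin{IEEEproof}
For the first claim, apply Theorem~\ref{th:upper} with $m=\log(N/\delta)>1$ and sum over $v$. For the second, apply Proposition~\ref{prop:lower} to each $v$, with $t=t_\delta$ and $m=\log(1/\delta)>1$. Since $\log(N/\delta)\le2m$, we get $\Theta(\log(N/\delta))\le2\Theta(m)\le288\,t_\delta$.
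\end{IEEEproof}

In a sum-weight protocol every node is an origin. The same proof applies to the time at which every node has heard from every other, with $\Theta$ maximized over $o$ and evaluated at $\log(N^2/\delta)$, and with $432$ in place of $288$.

\section{Special case of a single random path}
\label{sec:single}

Any choice of plans gives a valid bound in Theorem~\ref{th:main}. The simplest plans contain one route.

\begin{proposition}
\label{prop:single}
Let $\Gamma$ be a random simple path from $o$ to $v$, and let $p_e\ge0$ satisfy $\Pr[A\subseteq\Gamma]\le\prod_{e\in A}p_e$ for all $A\subseteq\Arc$. Then
\begin{align*}
\Theta_v(m)\le\frac12\,\EE\sum_{e\in\Gamma}\frac{p_e}{w_e}+m\max_e\frac{p_e}{w_e}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Release $\Gamma$ at $0$, give its arcs independent dates uniform in $[0,p_e/w_e)$, and let $h=\max_ep_e/w_e$. The left side of~\eqref{eq:plan} vanishes if an arc is repeated or has $p_e=0$. Otherwise it is at most $\prod_ip_{e_i}\cdot\prod_i(w_{e_i}|I_i|/p_{e_i})$. We thus have a plan with $k=1$, whose latency and period give the bound.
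\end{IEEEproof}

Such paths can be read off a flow, which gives a bound that is evaluated in one pass over the arcs.

\begin{corollary}
\label{cor:flow}
Let $(J_e)$ be a nonnegative unit flow from $o$ to $v$ without directed cycles, and let $J_u$ be the flow through the node $u$, with $J_o=J_v=1$. For $e=(u,u')$ with $J_e>0$, let $x_e=J_e/(w_e\sqrt{J_uJ_{u'}})$, and let $x_e=0$ otherwise. Then
\begin{align*}
\Theta_v(m)\le\frac12\sum_eJ_ex_e+m\max_ex_e .
\end{align*}
\end{corollary}
\begin{IEEEproof}
Let each node $u\ne v$ with $J_u>0$ independently pick an outgoing arc $e$ with probability $J_e/J_u$, and let $\Gamma$ follow these arcs from $o$. Then $\Pr[e\in\Gamma]=J_e$, and
\begin{align*}
\Pr[A\subseteq\Gamma]\le\prod_{e=(u,u')\in A}J_e/J_u
\end{align*}
for every set $A$ of arcs carrying flow. The probability of a path is the product of its $J_e$ divided by the product of the $J_u$ of its inner nodes. The same law is therefore obtained backward from $v$, and the inequality also holds with $J_{u'}$ in place of $J_u$. Apply Proposition~\ref{prop:single} to the geometric mean of the two bounds.
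\end{IEEEproof}

For uniform arcs, sending the whole flow along a shortest path gives $\Theta(m)\le M(D/2+m)$, which is the diameter bound in~\eqref{eq:arv}.

\section{Comparison on bottlenecked graphs}
\label{sec:cheeger}

By the converse, no valid bound can improve on Theorem~\ref{th:main} by more than a constant factor when $\delta\le1/N$. The comparison with~\eqref{eq:pfg} holds for all $\delta$.

\begin{proposition}
For uniform arcs and every $\delta\in(0,1)$,
\begin{align*}
\Theta\Big(\log\frac N\delta\Big)\le864\,\frac M\Phi\log\frac N\delta .
\end{align*}
\end{proposition}
\begin{IEEEproof}
We follow the growth argument of~\cite{mosk,picard}. Let $\phi=\Phi/M$. In continuous time, given a reached set of size $j$, the wait for the next node is exponential with rate at least $\phi\min(j,N-j)$. By Jensen's inequality,
\begin{align*}
\EE e^{\phi T_N/2}\le\prod_{1\le j\le N/2}\Big(\frac{2j}{2j-1}\Big)^2\le2N,
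\end{align*}
where we used $\prod_{j\le n}\frac{2j}{2j-1}\le2\sqrt n$. Let $m=\log(N/\delta)$. Since $\log(2N)\le2m$, Markov's inequality gives $\Pr[T_N>6m/\phi]\le e^{-m}$. Now apply Proposition~\ref{prop:lower} with $t=\lfloor6m/\phi\rfloor$.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

Arcs are uniform in this section. Fix $\ell\ge2$. A \emph{bundle} consists of two hubs joined by $d$ internally disjoint branches of $\ell$ links. Consider a chain of $n$ bundles, consecutive ones sharing a hub, with the origin at the first hub. For $\ell=2$ this is the string of diamonds, studied for push-pull in~\cite{acan,angel}. For $\delta\le1/N$, with constants depending only on $\ell$, we claim that
\begin{align}
\label{eq:bundles}
t_\delta\asymp M\big(nd^{-1/\ell}+\log(1/\delta)\big).
\end{align}

For the upper bound, cross each bundle before the target by an independent uniform branch, and finish with fewer than $\ell$ fixed arcs. Proposition~\ref{prop:single} applies with $p_e=d^{-1/\ell}$ in the crossed bundles and $p_e=1$ elsewhere. It gives $\Theta(m)\le M(n\ell d^{-1/\ell}+\ell+m)$.

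For the lower bound, let $x=Md^{-1/\ell}/2$. In~\eqref{eq:fpp}, a bundle is crossed within time $x$ with probability at most $d(x/M)^\ell\le1/2$. Hence $nx/2\le\EE T_N\le t_\delta/(1-\delta)$, by~\eqref{eq:restart}. Moreover, an inner node of a branch receives nothing in $t$ steps with probability $(1-2/M)^t$, so $t_\delta\ge(M/4)\log(1/\delta)$. This proves~\eqref{eq:bundles}.

Take $d=n$. Then $N\asymp M\asymp n^2$ and $D\asymp n$. Also $\Phi\asymp1/n$: a cut that separates two hubs has at least $d$ links, a cut near the middle attains this, and a set $S$ without hubs has $|\partial S|\ge|S|/\ell$. The bounds~\eqref{eq:pfg} and~\eqref{eq:arv} are thus of order at least $N^{3/2}$. Yet $t_{1/N}\asymp N^{5/4}$ for $\ell=2$ and $t_{1/N}\asymp N^{4/3}$ for $\ell=3$. The orders of $N$, $M$, $D$ and $\Phi$ do not even determine the exponent of the diffusion time.

Next, we show that plans with several routes are needed in Proposition~\ref{prop:lower}. Take one bundle, let $v$ be its second hub, and let $1\le m\le d$ be an integer. Choose a uniform set of $m$ branches, release them at $0$, and use independent uniform dates in $[0,h)$, where $h=M(m/d)^{1/\ell}$. Any $j$ distinct arcs are all used with probability at most $(m/d)^{j/\ell}=(h/M)^j$, so~\eqref{eq:plan} holds, and
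\begin{align*}
\Theta_v(m)\le(\ell/2+1)\,M(m/d)^{1/\ell}.
\end{align*}
In a plan with exactly one route, \eqref{eq:plan} forces $d(h/M)^\ell\ge1$. Then $m\sigma\ge mMd^{-1/\ell}$, which is larger by a factor of order $m^{1-1/\ell}$.

Finally, the converse in Theorem~\ref{th:main} does not extend to constant $\delta$. Attach one pendant node $v$ to a clique that contains the origin. Then $\EE T_N=O(M)$. Every route to $v$ uses the same last arc, so $\sigma\ge M$ and $\Theta(\log N)\ge M\log N$.

\section{Conclusion}

On every graph, the number of messages that guarantees full diffusion with probability $1-\delta\ge1-1/N$ is, up to a universal constant, the best value of latency plus $\log(N/\delta)$ periods for the worst target. The Cheeger and diameter bounds are upper estimates of this quantity, and both can miss it by a power of $N$.

The gain is in order of magnitude. We have not optimized the constants, and~\eqref{eq:pfg} can be numerically smaller on graphs for which it already has the right order. We also give no efficient algorithm for finding an optimal plan, and we leave open a matching formula for $T_N$ at constant $\delta$.

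\end{document}
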